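# How Many Cells Does a Known Observation Model Need? Sharp Limits of Discretization in Revealing POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the observation model of a POMDP is known, the transition model can be estimated with an error governed by the smallest singular value $\alpha$ of the emission matrix. For continuous observations, Russo, Metelli and Restelli (2024) propose cutting the observation space into cells, and leave open how to make $\alpha$ large. We determine the worst-case fraction of the best achievable $\alpha$ that can be kept with $U$ cells and $S$ hidden states. For every $U>S$, this fraction is
$$\frac{U-S}{U}+S^{-1/4},$$
up to constants in the first term and logarithms in the second. Thus $2S$ cells always suffice up to a constant, whatever the observation space, while $S+1$ cells lose a factor $\widetilde\Theta(S^{1/4})$. We also show that $2S$ cells attain the worst-case optimal rate of transition estimation on a class of mixing chains, and that with $S+o(S)$ cells no estimator does.

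## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) sees the state only through a sensor. The sensor can often be calibrated in advance, so that only the dynamics must be learned. For this setting, Russo, Metelli and Restelli (2024) introduced the Observation-Aware Spectral (OAS) estimator and an optimistic algorithm built on it. Their estimation and regret bounds scale as $\alpha^{-2}$, where $\alpha$ is the smallest singular value of the emission matrix.

OAS counts pairs of symbols, so it needs a finite alphabet. In their appendix on continuous observations, the authors obtain one by cutting the observation space into $U$ intervals. This introduces no bias, but $\alpha$ now depends on the cuts. They note that good cuts are hard to find and suggest a random search, without a guarantee.

Taking many small cells does not solve the problem. Splitting every cell into $k$ statistically identical pieces divides $\alpha$ by $\sqrt k$. At the other end, at least $S$ cells are needed, and nearly square matrices tend to be badly conditioned. We ask how far the guarantee can be improved by choosing the cells optimally.

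**Contributions.**

- We show that every sensor has a discretization into $U>S$ cells that keeps a fraction $\Omega\big(\frac{U-S}{U}+S^{-1/4}(\log S)^{-1/2}\big)$ of the best $\alpha$ achievable with any number of cells (Theorem 5.4).
- We construct a sensor on $[0,1]$ for which no discretization keeps more than $O\big(\frac{U-S}{U}+S^{-1/4}(\log S)^{1/4}\big)$ (Theorem 6.1).
- We derive lower bounds for transition estimation from discretized data that hold for all estimators (Theorem 7.2).

## 2 Related Works

**Revealing POMDPs.** A lower bound on $\alpha$ is a standard condition for efficient learning (Jin et al. 2020; Liu et al. 2022), and it has also been studied for planning (Dobson, Jog and Shiu 2026). Chen et al. (2023) show that a polynomial dependence on the revealing constant is unavoidable. Russo, Metelli and Restelli (2025) extend OAS to deterministic policies, again with an $\alpha^{-2}$ dependence. These works take the observation alphabet as given.

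**Inference from Discretized Data.** Kontorovich, Nadler and Weiss (2013) estimate transitions from known emission densities using soft features. Moss and Rousseau (2024) study efficiency along increasingly fine partitions. Barnes, Han and Özgür (2020) bound the trace of the Fisher information after quantization, and Theorem 7.2(iii) uses their argument. These results do not determine the smallest singular value attainable with a given number of cells.

**Sketching and Row Selection.** A discretization is a sketch whose matrix is nonnegative and has unit column sums. This rules out the unrestricted reweighting used in spectral sparsification (Batson, Spielman and Srivastava 2012). Other sketching tools need $S^2$ cells or lose a growing factor; see Appendix A.

Our first two lemmas are applications of the Kadison–Singer theorem (Marcus, Spielman and Srivastava 2015) and of restricted invertibility (Spielman and Srivastava 2012). We also borrow two ideas from work on Banach–Mazur distances:

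- completing a partial selection by dense vectors (Szarek and Talagrand 1989; Giannopoulos 1995);
- combining singular value estimates with a net of matrices, and separating large entries from small ones (Szarek 1990; Tikhomirov 2019).

To our knowledge, both bounds with exponent $1/4$ are new.

## 3 Preliminaries

**Sensors.** A POMDP has $S\ge2$ hidden states. Each action has a transition matrix and a *sensor* $P=(P_1,\dots,P_S)$, where $P_s$ is the law of the observation in state $s$. The observation space is an arbitrary measurable space. The agent knows its action, so each sensor can be discretized separately, and we fix one. Only the estimator needs the discretization. Beliefs can still be updated from the raw observations.

**Quantizers.** A *$U$-cell quantizer* is a Markov kernel $K$ from the observation space to $\{1,\dots,U\}$. It produces the $U\times S$ emission matrix
$$(KP)_{us}=\int K(u\mid o)\,dP_s(o).$$
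If the laws $P_s$ are atomless, every such matrix is also produced by a deterministic measurable partition (Dvoretzky, Wald and Wolfowitz 1951). For continuous sensors, our results are therefore statements about partitions.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of singular values. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $d=S-1$, and $B\in\mathbb R^{S\times d}$ is an orthonormal basis of the zero-sum subspace $\mathbf 1^\perp$. A nonnegative matrix is *stochastic* if its columns sum to $1$, and *substochastic* if they sum to at most $1$.

## 4 Problem Formulation

Define
$$\alpha_U(P)=\sup_{K\text{ with }U\text{ cells}}\sigma_S(KP),\qquad \alpha^\star(P)=\sup_U\alpha_U(P).$$
Cells may be empty, so $\alpha_U$ is nondecreasing in $U$. Also $\alpha^\star\le1$, because probability vectors have norm at most $1$.

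**Assumption 4.1 (Revealing Sensor).** $\alpha^\star(P)>0$.

A finite $\alpha$-weakly revealing sensor satisfies this with $\alpha^\star\ge\alpha$.

**Objective.** We want the worst-case value of $\alpha_U(P)/\alpha^\star(P)$. Its inverse square is the factor by which a budget of $U$ cells inflates a guarantee proportional to $\alpha^{-2}$.

**Remark 4.2 (Intervals Are Not Enough).** Cut $[0,1]$ into $kS$ equal pieces, assign them cyclically to the states, and let $P_s$ be uniform on its own pieces. Then $\alpha_S(P)=1$. However, two states give any interval probabilities that differ by at most $2/k$. Every partition into $U$ intervals therefore has $\sigma_S\le\sqrt{2U}/k$, which is arbitrarily small. General cells are necessary.

## 5 Discretization Procedure

We start from a finite emission matrix $\mathbb O$ with $\sigma_S(\mathbb O)\ge\alpha^\star/2$ and compress its alphabet. The task is to preserve the $d$-dimensional subspace $\mathbb O(\mathbf 1^\perp)$. For a $d$-dimensional subspace $E$, write
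$$\sigma(K\mid E)=\min\{\|Kx\|:x\in E,\ \|x\|=1\}.$$

The first step removes the dependence on the size of the alphabet.

**Lemma 5.1 (Linearly Many Cells).** For every $E\subseteq\mathbb R^O$, there is a stochastic $K$ with at most $Cd$ rows and $\sigma(K\mid E)\ge c$.

The second step reduces the alphabet to the required size, in one of two ways.

**Lemma 5.2 (Spare Cells).** For every $E\subseteq\mathbb R^N$ and $d<r<N$, there is a substochastic $K$ with $r$ rows and $\sigma(K\mid E)\ge(r-d)/(2N)$.

**Lemma 5.3 (No Spare Cell).** For every $E\subseteq\mathbf 1^\perp\subset\mathbb R^N$, there is a substochastic $K$ with exactly $d$ rows and
$$\sigma(K\mid E)\ge\frac{c}{d^{1/4}\sqrt{\log(2N)}}.$$

Lemma 5.3 is the main construction. We first keep $d$ symbols that maximize a regularized determinant. This may leave weak directions, but it limits the weight of any single symbol in them. We then attenuate a random subset of the kept symbols, which moves a constant share of every weak left singular direction onto that subset. Finally, we repair all weak directions by a dense correction supported on those rows. The correction uses little probability mass because it occupies few rows.

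**Theorem 5.4.** For every sensor $P$ and every $U\ge S+1$,
$$\alpha_U(P)\ \ge\ c\left(\frac{U-S}{U}+\frac{1}{S^{1/4}\sqrt{\log S}}\right)\alpha^\star(P).$$
In particular, $\alpha_{2S}(P)\ge c\,\alpha^\star(P)$.

The proofs are in Appendix B.

## 6 Lower Bound

Define
$$\psi(S,U)=\frac{U-S}{U}+\Big(\frac{\log S}{S}\Big)^{1/4}.$$

**Theorem 6.1.** For every $S$, there is a revealing sensor $P^\circ$ with positive densities on $[0,1]$ such that, for all $U\ge S$,
$$\alpha_U(P^\circ)\le C\,\psi(S,U)\,\alpha^\star(P^\circ).$$

The quantizer may depend on $P^\circ$ in any way. The two theorems match up to constants when $U-S\ge S^{3/4}(\log S)^{1/4}$, and up to $(\log S)^{3/4}$ for all other $U>S$. Hence, in the worst case, going from one spare cell to about $S^{3/4}$ spare cells gains at most a logarithmic factor. The proof is in Appendix C.

**Remark 6.2 (Splitting Symbols Matters).** The exponent $1/4$ relies on dividing a symbol among several cells, either by cutting a continuous space or by randomizing. There are finite sensors for which every deterministic merging into $S+1$ symbols keeps only a fraction $O(\sqrt{\log S/S})$ of $\sigma_S$. This is also proved in Appendix C.

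## 7 Consequences for Transition Estimation

We now show that the loss affects every estimator. Consider one action and a uniform initial state. Let $\mathcal T$ be the set of doubly stochastic transition matrices with entries in $[\frac1{2S},\frac2S]$. These satisfy the positivity assumption of Russo, Metelli and Restelli (2024). Given $n\ge2$ consecutive observations from $P$, the minimax error is
$$\mathcal R_n(P)=\inf_{\widehat{\mathbb T}}\sup_{\mathbb T\in\mathcal T}\big(\mathbb E\|\widehat{\mathbb T}-\mathbb T\|_F^2\big)^{1/2}.$$
Let $p=(p_s)_s$ be the vector of densities with respect to a dominating measure, and let $\bar p=\frac1S\sum_sp_s$. Define the information matrix
$$\mathcal I(P)=\frac1S\int\frac{B^\top p\,p^\top B}{\bar p}.$$

**Proposition 7.1.** For every sensor, $\sqrt n\,\mathcal R_n(P)\le C\operatorname{tr}\mathcal I(P)^{-1}$ and $\liminf_n\sqrt n\,\mathcal R_n(P)\ge c\operatorname{tr}\mathcal I(P)^{-1}$. The trace is read as $+\infty$ when $\mathcal I(P)$ is singular.

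**Theorem 7.2.**

(i) Every revealing sensor has a $2S$-cell quantizer $K$ with $\sqrt n\,\mathcal R_n(KP)\le CS/\alpha^\star(P)^2$.

(ii) For $P^\circ$, this rate cannot be improved even with raw observations: $\liminf_n\sqrt n\,\mathcal R_n(P^\circ)\ge cS/\alpha^\star(P^\circ)^2$. Moreover, every quantizer with $U\ge S$ cells satisfies
$$\liminf_n\sqrt n\,\mathcal R_n(KP^\circ)\ \ge\ \frac{c}{\psi(S,U)}\cdot\frac{S}{\alpha^\star(P^\circ)^2}.$$

(iii) There is a continuous sensor $P$ with $\mathcal I(P)$ nonsingular such that every quantizer with $U\ge2$ cells satisfies $\liminf_n\mathcal R_n(KP)/\mathcal R_n(P)\ge cS/\log U$.

By (i) and (ii), $2S$ cells are optimal in the worst case, while $S+1$ cells can multiply the required sample size by $\widetilde\Omega(\sqrt S)$. Part (iii) marks the limit of discretization itself. To match the raw-data error on every individual sensor, exponentially many cells are necessary. The proofs are in Appendix D.

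## 8 Conclusions and Future Works

We determined, up to logarithms, how much of a known sensor's revealing constant survives discretization into $U>S$ cells. Three questions remain.

**Logarithmic Factors.** For $U$ close to $S$, our bounds differ by $(\log S)^{3/4}$.

**Exactly $S$ Cells.** Our construction spends one cell on the direction $\mathbf 1$. Without that cell, it gives the same bound on differences of beliefs. We do not have a matching bound for $\sigma_S$ itself at $U=S$.

**Computation.** Lemma 5.1 uses the Kadison–Singer theorem, and we do not give a polynomial-time procedure for it.

## A Comparison with Related Works

The table shows what earlier tools give when applied to an alphabet of size $O$. A signed sketch is turned into a quantizer by separating its positive and negative parts and rescaling.

| Method | Cells | Guaranteed fraction of $\alpha$ |
|---|---|---|
| Intervals (Russo et al. 2024) | any fixed number | none (Remark 4.2) |
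| Hashing (Meng and Mahoney 2013; Nelson and Nguyen 2013) | $O(S^2)$ | constant |
| Sparse embeddings (Chenakkod et al. 2024) | $O(S)$ | $1/\mathrm{polylog}\,S$ |
| Maximum volume (Goreinov et al. 1997) | $S+1$ | $(SO)^{-1/2}$ |
| **This work** | $2S$ | constant |
| **This work** | $S+1$ | $\widetilde\Theta(S^{-1/4})$, optimal |

## B Proofs for Section 5

The external results F1–F5 are stated in Appendix E. In this appendix, the columns of $V$ form an orthonormal basis of $E$, and $v_o\in\mathbb R^d$ are its rows. Thus $\sum_ov_ov_o^\top=I$ and $\|v_o\|\le1$.

### B.1 Proof of Lemma 5.1

Group the symbols greedily, closing a group once its total $\sum\|v_o\|^2$ reaches $1$. Every group has total at most $2$, and the number $h$ of groups satisfies $d/2\le h\le d+1$.

For a group $g$ and signs $\varepsilon\in\{\pm1\}^O$, define
$$w_{g,\varepsilon}=\sum_{o\in g}\varepsilon_ov_o,\qquad \bar w_{g,\varepsilon}=w_{g,\varepsilon}\,\mathbb 1\{\|w_{g,\varepsilon}\|^2\le24\}.$$
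For uniform signs, $\Pr(\|w_{g,\varepsilon}\|^2>24)\le1/12$ and $\mathbb E\langle w_{g,\varepsilon},\xi\rangle^4\le3(\mathbb E\langle w_{g,\varepsilon},\xi\rangle^2)^2$. By Cauchy–Schwarz, truncation removes at most half of the second moment in every direction $\xi$. Also $\mathbb E\bar w_{g,\varepsilon}=0$ by symmetry.

Set $x_{g,\varepsilon}=(\bar w_{g,\varepsilon},e_g)\in\mathbb R^{d+h}$. Then
$$\|x_{g,\varepsilon}\|^2\le25,\qquad \tfrac12I\preceq2^{-O}\sum_{g,\varepsilon}x_{g,\varepsilon}x_{g,\varepsilon}^\top\preceq I.$$
Apply F1 to the $h2^O$ vectors $2^{-O/2}x_{g,\varepsilon}$. Since $1\le(d+h)/h\le3$, we obtain a set $\mathcal J$ of at most $Cd$ pairs with
$$cI\preceq\sum_{\mathcal J}x_{g,\varepsilon}x_{g,\varepsilon}^\top\preceq\ell I$$
for an absolute constant $\ell$. Testing on $e_g$ shows that each group occurs at most $\ell$ times in $\mathcal J$.

For each $(g,\varepsilon)\in\mathcal J$, create two rows, equal to $1/\ell$ times the indicators of $\{o\in g:\varepsilon_o=1\}$ and $\{o\in g:\varepsilon_o=-1\}$. The resulting $K$ is substochastic. On $V\xi$, the two rows differ by $\langle w_{g,\varepsilon},\xi\rangle/\ell$. Hence
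$$\|KV\xi\|^2\ge\frac1{2\ell^2}\sum_{\mathcal J}\langle\bar w_{g,\varepsilon},\xi\rangle^2\ge c\|\xi\|^2.$$
Adding one row that holds the remaining mass makes $K$ stochastic. ∎

### B.2 Proof of Lemma 5.2

Let $V'$ be an orthonormal basis of $E^\perp$. By F2, there is a set $J$ of $N-r$ rows with $V'_JV_J'^\top\succeq\theta^2I$, where
$$\theta=\frac{\sqrt{N-d}-\sqrt{N-r}}{\sqrt N}\ge\frac{r-d}{2N}.$$
Since $V_JV_J^\top+V'_JV_J'^\top=I$, we get $\|V_J\|^2\le1-\theta^2$. Every $x\in E$ therefore has $\|x_{J^c}\|\ge\theta\|x\|$. Let $K$ select the coordinates in $J^c$. ∎

### B.3 Proof of Lemma 5.3

Set $L=40\log(2N)$ and $t=\frac14L^{-1/2}d^{-1/4}$.

**Step 1: selection.** Among sets $J$ of $d$ symbols, choose one that maximizes $\det(t^2I+V_J^\top V_J)$. Define
$$R=(t^2I+V_J^\top V_J)^{-1},\qquad \Lambda=I-V_JRV_J^\top=(I+t^{-2}V_JV_J^\top)^{-1},$$
and let $\lambda=\max_{j\in J}\Lambda_{jj}\in(0,1]$.

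Exchanging $j\in J$ with $o\notin J$ multiplies the determinant by
$$(1+v_o^\top Rv_o)\Lambda_{jj}+(v_j^\top Rv_o)^2,$$
and this factor is at most $1$. Consequently,
$$v_o^\top Rv_o\le1/\lambda,\qquad |v_j^\top Rv_o|\le1\quad(j\in J).\tag{1}$$
Both bounds also hold for $o\in J$, because $0\preceq V_JRV_J^\top\preceq I$. Moreover, $\sum_{j\in J}(v_j^\top Rv_o)^2\le v_o^\top Rv_o\le1/\lambda$.

**Step 2: attenuation.** Let $q=\min\{1,L\lambda\}$, and put each $j\in J$ in a set $D$ independently with probability $q$. Let $\Pi$ be the coordinate projection onto $D$. Let $\Omega$ be diagonal, with entries $\sqrt q$ on $D$ and $1$ on $J\setminus D$. Define
$$W_0=\Omega V_J,\qquad R'=(t^2I+W_0^\top W_0)^{-1}.$$
We claim that some $D$ satisfies
$$|D|\le4L\lambda d,\qquad 3\Pi+t^{-2}W_0W_0^\top\succeq I,\qquad v_o^\top R'v_o\le3/\lambda\ \text{ for all }o.\tag{2}$$

If $q=1$, then $D=J$ and $R'=R$, so (2) holds. Suppose $q=L\lambda<1$, and consider three events.

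- We have $|D|\le4qd$ with probability at least $3/4$, by Markov's inequality.
- We have $\|\Lambda^{1/2}(\Pi/q-I)\Lambda^{1/2}\|\le1/2$ with probability at least $1-2de^{-3L/28}$. This follows from F3, since the summand norms and the variance are at most $\lambda/q=1/L$.
- We have $\sum_{j\in D}(v_j^\top Rv_o)^2\le2L$ for all $o$ with probability at least $1-Ne^{-L/3}$. This is Chernoff's bound, since the summands lie in $[0,1]$ and each sum has mean at most $L$.

Fix a set $D$ for which all three events hold. The first gives the size bound in (2).

The second gives $\Pi/q-I\succeq-\frac12\Lambda^{-1}$, that is, $2\Pi/q+t^{-2}V_JV_J^\top\succeq I$. Conjugating by $\Omega$ yields
$$2\Pi+t^{-2}W_0W_0^\top\succeq\Omega^2\succeq I-\Pi,$$
which is the middle bound in (2).

For the last bound, the Woodbury identity and $V_DRV_D^\top\preceq I$ give
$$R'=R+RV_D^\top\Big(\tfrac1{1-q}I-V_DRV_D^\top\Big)^{-1}V_DR\ \preceq\ R+q^{-1}RV_D^\top V_DR.$$
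By (1) and the third event, $v_o^\top R'v_o\le1/\lambda+2L/q=3/\lambda$. This proves (2).

**Step 3: repair.** Suppose the square matrix $W_0$ has $m$ singular values that are at most $t/2$. If $m=0$, selection and attenuation already prove the lemma. Otherwise, let $X,Y\in\mathbb R^{d\times m}$ hold the corresponding right and left singular vectors, so that $W_0X=Y\Sigma$ with $\|\Sigma\|\le t/2$. Since $XX^\top\preceq\frac54t^2R'$, (2) implies
$$Y^\top\Pi Y\succeq\tfrac14I,\qquad \|X^\top v_o\|\le2t/\sqrt\lambda.\tag{3}$$

For an orthogonal $m\times m$ matrix $\Theta$, put $W=W_0+4t\,\Pi Y\Theta X^\top$. Write $\xi=Xa+\xi'$ with $X^\top\xi'=0$. Projecting $W\xi$ onto the range of $Y$ gives
$$\|W\xi\|\ge\|\Sigma a+4t(Y^\top\Pi Y)\Theta a\|\ge\tfrac t2\|a\|.$$
Projecting onto the orthogonal complement gives
$$\tfrac t2\|\xi'\|\le\|W\xi\|+4t\|a\|\le9\|W\xi\|.$$
Hence $\sigma_d(W)\ge t/20$ for every $\Theta$.

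**Step 4: nonnegativity.** Let $\Delta=4t\,\Pi Y\Theta X^\top V^\top$, and choose $\Theta$ uniformly at random. For fixed unit vectors $x,y$, we have $\Pr(|y^\top\Theta x|>\sqrt{L/m})\le2e^{-L/2}$. By (3) and a union bound over the $dN$ entries, some $\Theta$ satisfies
$$|\Delta_{jo}|\le b_j:=8t^2\|Y_j\|\sqrt{\frac{L}{\lambda m}}\ \mathbb 1\{j\in D\}\qquad\text{for all }j,o,$$
where $Y_j$ is row $j$ of $Y$. By Cauchy–Schwarz and (2),
$$\sum_jb_j\le8t^2\sqrt{|D|m}\,\sqrt{\frac L{\lambda m}}\le16t^2L\sqrt d=1.$$

Let $I_J$ be the $d\times N$ matrix that selects the coordinates in $J$, and set
$$K=\tfrac13\big(\Omega I_J+\Delta+b\mathbf 1^\top\big).$$
This matrix is nonnegative, with column sums at most $(1+2)/3=1$. Since $\mathbf 1^\top V=0$, we have $KV=W/3$. Therefore $\sigma(K\mid E)\ge t/60$. ∎

### B.4 Proof of Theorem 5.4

Choose a finite discretization $\mathbb O$ with $\alpha:=\sigma_S(\mathbb O)\ge\alpha^\star/2$, and let $E=\mathbb O(\mathbf 1^\perp)$. Lemma 5.1 maps $E$ to a zero-sum subspace of $\mathbb R^N$ with $N\le Cd$, at a constant loss.

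Put $r=U-2\ge d$. If $r\ge N$, keep all rows. Otherwise, apply the better of Lemma 5.3 and, when $r>d$, Lemma 5.2. The composition is a substochastic $K$ with at most $U-2$ rows and
$$\sigma(K\mid E)\ge\theta:=c\Big(\frac{U-S}{U}+\frac1{S^{1/4}\sqrt{\log S}}\Big),\qquad\theta\le1.$$
Here we used $r-d=U-S-1$ and absorbed the missing $1/U$ into the second term.

Stack $K/2$, the row $(\mathbf 1^\top-\mathbf 1^\top K)/2$ and the row $\mathbf 1^\top/2$. This is a stochastic matrix with at most $U$ rows. Let $Q$ be its product with $\mathbb O$.

Write $z=z_0+a\mathbf 1/S$ with $a=\mathbf 1^\top z$. The last row gives $|a|\le2\|Qz\|$. Since $\|K\mathbb O\mathbf 1/S\|\le1$,
$$\theta\alpha\|z_0\|\le\|K\mathbb Oz_0\|\le\|K\mathbb Oz\|+|a|\le4\|Qz\|.$$
Thus $\|z\|\le\|z_0\|+|a|\le6\|Qz\|/(\theta\alpha)$, and $\sigma_S(Q)\ge\theta\alpha/6$. ∎

## C Proofs for Section 6

Set $N=4d$. Let $\mathcal Z_k$ be the set of real $U\times N$ matrices with
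$$|Z_{uo}|\le1/k,\qquad\sum_{u,o}|Z_{uo}|\le2N.$$
Such matrices satisfy $\|Z\|_F^2\le2N/k$. We write $\Pi_F$ for the orthogonal projection onto a subspace $F$.

**Lemma C.1.** Let $1\le m\le d/8$, and let $F\subseteq\mathbb R^N$ have dimension at least $d$. Let $\Xi$ be an orthonormal basis of a uniformly random $m$-dimensional subspace of $F$. With probability at least $1-e^{-m^2}$,
$$f(\Xi):=\sup_{Z\in\mathcal Z_k}\|Z\Xi\|_*\le C\big(\sqrt{d\log S}+m/\sqrt k\big).$$

*Proof.* The value $f(\Xi)$ depends only on the range of $\Xi$, so we may take $\Xi$ to be a uniformly random frame.

We first bound $f$ on a standard Gaussian matrix $\Gamma\in\mathbb R^{N\times m}$. Let $\tau=\sqrt{2\log N}$. Take a $\frac12$-net $\mathcal N$ of the unit sphere of $\mathbb R^m$ with $|\mathcal N|\le5^m$, and define
$$\beta=\max_{\theta\in\mathcal N}\operatorname{dist}\big(\Gamma\theta,[-\tau,\tau]^N\big).$$
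Each distance is a $1$-Lipschitz function of a standard Gaussian vector, with second moment at most $Ne^{-\tau^2/2}=1$. Gaussian concentration gives $\mathbb E\beta\le C\sqrt m$.

The sphere lies in $2\operatorname{conv}\mathcal N$. So for every unit $\theta$, we can write $\Gamma\theta=x'+x''$ with $\|x'\|_\infty\le2\tau$ and $\|x''\|\le2\beta$.

By duality, $\|Z\Gamma\|_*=\sum_u\langle Z_u,\Gamma R_u\rangle$ for some $R\in\mathbb R^{U\times m}$ with $\|R\|\le1$. Its rows satisfy $\|R_u\|\le1$ and $\sum_u\|R_u\|^2\le m$. Hence
$$\|Z\Gamma\|_*\le\sum_u\|R_u\|\big(2\tau\|Z_u\|_1+2\beta\|Z_u\|\big)\le4N\tau+2\beta\sqrt{2mN/k},$$
and $\mathbb Ef(\Gamma)\le C(d\sqrt{\log S}+m\sqrt{d/k})$.

In the polar decomposition $\Pi_F\Gamma=\Xi H$, the frame $\Xi$ is uniform and independent of $H$. By invariance and F4, $\mathbb EH=hI$ with $h\ge\sqrt d-\sqrt m\ge\sqrt d/2$. Thus $\mathbb E[\Gamma\mid\Xi]=h\Xi$, and Jensen's inequality gives $\mathbb Ef(\Xi)\le\mathbb Ef(\Gamma)/h$.

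Finally, $f$ is $\sqrt{2N/k}$-Lipschitz in Frobenius norm. By F5, it exceeds its mean by more than $Cm/\sqrt k$ with probability at most $e^{-m^2}$. ∎

For a sufficiently large absolute constant $C_1$, define
$$m(U)=\max\big\{U-d,\ \lceil C_1d^{3/4}(\log S)^{1/4}\rceil\big\}.$$

**Lemma C.2.** There is $V\in\mathbb R^{N\times d}$ with orthonormal columns such that the following holds. For every $U\ge S$ with $m=m(U)\le d/8$, and every $M\in\mathcal Z_1$, at least $m/2$ of the $d$ singular values of $MV$ are at most $Cm/d$.

*Proof.* If no $U$ qualifies, there is nothing to prove. Otherwise $d$ is large, because $C_1$ is.

Let $G\in\mathbb R^{N\times d}$ be standard Gaussian, and let $V$ be an orthonormal basis of its range $E$. By F4, the event $\mathcal G=\{\sigma_d(G)\ge\sqrt d/2\}$ has probability at least $1-e^{-d/8}$.

*Rounding.* Fix a qualifying $U$, so that $U\le2d$, and put $k=\lceil d^2/m^2\rceil$. Round the entries of $M$ toward zero to multiples of $1/k$, obtaining $M_0$. Then $M-M_0\in\mathcal Z_k$. The integer matrix $kM_0$ has total absolute sum at most $2Nk$, so the number of possible $M_0$ is at most
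$$(2UN+1)^{2Nk}\le\exp(Cd^3\log S/m^2).\tag{4}$$
For each $M_0$, fix a $U$-dimensional subspace $F$ containing its rows.

*Weak directions.* Almost surely, the quadratic form $\|\Pi_Fx\|^2$ on $E$ has distinct eigenvalues in $(0,1)$. Let $Y\in\mathbb R^{N\times m}$ hold orthonormal eigenvectors for the $m$ smallest. Then
$$Y=\Xi_1\Sigma_1+\Xi_2\Sigma_2,$$
where $\Xi_1$ and $\Xi_2$ are orthonormal frames in $F$ and $F^\perp$, and $\Sigma_1,\Sigma_2$ are diagonal with norm at most $1$.

The law of $E$ is invariant under rotations of $F$ and of $F^\perp$. The ranges of $\Xi_1$ and $\Xi_2$ are therefore uniformly distributed in these spaces. Apply Lemma C.1 to $\Xi_1$ with parameter $1$, and to $\Xi_2$ with parameter $k$.

To bound $\Sigma_1$, view $\Pi_FG$ as a $U\times d$ Gaussian matrix, and append $U-d\le m$ independent columns. By F4, with probability at least $1-Ce^{-cm^2}$, the resulting square matrix has norm at most $Cm/\sqrt d$ on a subspace of dimension $2m$. Intersect this subspace with the span of the first $d$ coordinates. We obtain an $m$-dimensional subspace on which $\|\Pi_FGa\|\le Cm\|a\|/\sqrt d$. On $\mathcal G$, the min–max principle then gives $\|\Sigma_1\|\le Cm/d$.

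*Union bound.* Apart from the single event $\mathcal G$, the failure probability for one $M_0$ is at most $Ce^{-cm^2}$. Since $m^4\ge C_1^4d^3\log S$, a large $C_1$ makes the sum over (4) and over all qualifying $U$ smaller than $1/2$. Fix $G$ for which all the events hold.

Since $M_0\Xi_2=0$,
$$\begin{aligned}\|MY\|_*&\le\|\Sigma_1\|\,\|M\Xi_1\|_*+\|(M-M_0)\Xi_2\|_*\\&\le C\frac md\big(\sqrt{d\log S}+m\big)+C\big(\sqrt{d\log S}+m/\sqrt k\big)\ \le\ C\frac{m^2}d.\end{aligned}\tag{5}$$
The last step uses $\sqrt{d\log S}\le m^2/d\le m$. So at least half of the $m$ singular values of $MY$ are at most $2Cm/d$. The columns of $Y$ lie in $E$, so the claim follows by min–max. ∎

### Proof of Theorem 6.1

Take $V$ from Lemma C.2, put $\gamma=1/(4N)$, and define the $2N\times S$ matrix
$$\mathbb O=\frac1{2N}\mathbf 1\mathbf 1^\top+\gamma\begin{pmatrix}V\\-V\end{pmatrix}B^\top.$$
It is stochastic, with entries at least $1/(4N)$. Its singular values are $\sqrt{S/(2N)}$ and $\sqrt2\gamma$, and the second is the smaller.

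Cut $[0,1]$ into $2N$ equal pieces, and let $P^\circ_s$ spread mass $\mathbb O_{os}$ uniformly over piece $o$. Then $\alpha^\star(P^\circ)\ge\sqrt2\gamma$.

Averaging over the pieces shows that every quantizer of $P^\circ$ produces $K\mathbb O$ for a stochastic matrix $K=(K^+\ K^-)$. The difference $M=K^+-K^-$ belongs to $\mathcal Z_1$, and $K\mathbb OB=\gamma MV$. If $m(U)\le d/8$, Lemma C.2 gives
$$\sigma_S(K\mathbb O)\le C\gamma\,m(U)/d\le C\,\psi(S,U)\,\alpha^\star(P^\circ).$$
If $m(U)>d/8$, then $\psi(S,U)\ge c$, and the claim follows from $\alpha_U\le\alpha^\star$. ∎

### Proof of Remark 6.2

A deterministic merging of the $2N$ symbols gives an integer matrix $M\in\mathcal Z_1$, and there are at most $\exp(Cd\log S)$ of these. Repeat the proof of Lemma C.2 with $U=S+1$, $M_0=M$ and $m=\lceil C_1\sqrt{d\log S}\rceil$. The union bound still holds. In (5), the second term vanishes and the first is at most $Cm^2/d$. The matrix $\mathbb O$ built from this $V$ has the stated property. If $m>d/8$, then $S$ is bounded and the claim follows from $\|M\|\le\sqrt{2N}$. ∎

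## D Proofs for Section 7

### D.1 Proof of Proposition 7.1

Write $\mathbb T=\frac1S\mathbf 1\mathbf 1^\top+BHB^\top$, with rows indexed by the current state. Since $2\mathbb T-\frac1S\mathbf 1\mathbf 1^\top$ is doubly stochastic, $\|H\|\le1/2$.

Let $\phi=B^\top p/(S\bar p)$. Then $\|\phi\|\le1$, $\mathbb E_{\bar p}\phi=0$ and $\mathbb E_{\bar p}\phi\phi^\top=\mathcal I/S$. From $p=\bar p\mathbf 1+BB^\top p$, we get $\mathbb E[\phi\mid s]=\mathcal IB^\top e_s$.

*Upper bound.* Let $f$ be any function with $\mathbb E[f(o)\mid s]=B^\top e_s$, and let $n'=\lfloor n/2\rfloor$. The estimator
$$\widehat H=\frac S{n'}\sum_{i=1}^{n'}f(o_{2i-1})f(o_{2i})^\top$$
is unbiased for $H$. Two consecutive observations have joint density at most $2\bar p\otimes\bar p$. By the Markov property and $\|H\|\le1/2$, functions of two blocks separated by $j\ge1$ transitions have correlation at most $2^{-j}$. Summing covariances entry by entry gives
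$$\sqrt n\,\mathcal R_n(P)\le CS\,\mathbb E_{\bar p}\|f\|^2.\tag{6}$$
For $f=\mathcal I^{-1}\phi$, the right side is $C\operatorname{tr}\mathcal I^{-1}$.

*Lower bound.* Choose $B$ so that $\mathcal I=\operatorname{diag}(\lambda_i)$, and suppose first that all $\lambda_i>0$. For signs $\varepsilon_{ij}$, let
$$H_{ij}=\frac{\varepsilon_{ij}}{4\sqrt{n\lambda_i\lambda_j}}.$$
For large $n$, all these models belong to $\mathcal T$.

Every predictive belief is within $O(n^{-1/2})$ of uniform, with constants depending on the sensor. The posterior $\tilde b_t$ after $o_t$ therefore satisfies $B^\top\tilde b_t=\phi(o_t)+O(n^{-1/2})$. Uniformly over histories, the next observation has density
$$\bar p(o)\big[1+S\phi(o_t)^\top H\phi(o)+O(1/n)\big].$$

Let two models differ in the single sign $(i,j)$. Bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence, and recall that $o_t\sim\bar p$. The divergence between the laws of the $n$ observations is then at most
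$$n\lambda_i\lambda_j(2H_{ij})^2+o(1)=\tfrac14+o(1).$$
Assouad's lemma gives, for large $n$,
$$\mathcal R_n^2\ge c\sum_{i,j}\frac1{n\lambda_i\lambda_j}=\frac cn(\operatorname{tr}\mathcal I^{-1})^2.$$
If $\mathcal I$ is singular, replace its zero eigenvalues by $\delta>0$ in the definition of $H$, and let $\delta\to0$ after $n\to\infty$. ∎

### D.2 Proof of Theorem 7.2

**(i)** By Theorem 5.4, there is a $2S$-cell emission matrix $Q$ with $\sigma_S(Q)\ge c\alpha^\star$. Apply (6) with the OAS choice $f(u)=B^\top Q^\dagger e_u$, which satisfies $\|f\|\le1/\sigma_S(Q)$.

**(ii)** We have $\mathcal I(P^\circ)=(4N\gamma^2/S)I$. Hence $\operatorname{tr}\mathcal I(P^\circ)^{-1}=S/(16\gamma^2)\ge S/(8\alpha^\star(P^\circ)^2)$, and Proposition 7.1 gives the first claim.

Quantization cannot decrease the minimax error, so this also proves the second claim when $m(U)>d/8$. Suppose $m=m(U)\le d/8$. Let $r_u$ be the sum of row $u$ of $K=(K^+\ K^-)$, and define
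$$\widetilde M_{uo}=(K^+_{uo}-K^-_{uo})/\sqrt{r_u},$$
with a zero row if $r_u=0$. Then
$$|\widetilde M_{uo}|\le\frac{\min\{1,r_u\}}{\sqrt{r_u}}\le1,\qquad\sum_{u,o}|\widetilde M_{uo}|\le\sum_u\sqrt{r_u}\le\sqrt{2NU}\le2N.$$
So $\widetilde M\in\mathcal Z_1$. Cell $u$ has average probability $r_u/(2N)$, which gives
$$\mathcal I(KP^\circ)=\frac{2N\gamma^2}{S}\,V^\top\widetilde M^\top\widetilde MV.$$
By Lemma C.2, at least $m/2$ of its eigenvalues are at most $C\gamma^2m^2/d^2$. Therefore
$$\operatorname{tr}\mathcal I(KP^\circ)^{-1}\ge\frac{cd^2}{m\gamma^2}\ge\frac{cS}{\psi(S,U)\,\alpha^\star(P^\circ)^2},$$
and Proposition 7.1 applies.

**(iii)** Let $\mu$ be uniform on $[-1,1]^S$, and let $P_s$ have density $1+o_s/2$ with respect to $\mu$. Then $\frac12\le\bar p\le\frac32$. Hence $\mathcal I(P)\succeq I/(18S)$ and $\operatorname{tr}\mathcal I(P)^{-1}\le18Sd$.

Under $\mu$, let $\mu_u$ be the probability of cell $u$, and let $x_u=\mathbb E_\mu[o\mid u]$. Jensen's inequality and Hoeffding's lemma give
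$$e^{\|x_u\|^2}\le\mathbb E_\mu\big[e^{\langle x_u,o\rangle}\mid u\big]\le e^{\|x_u\|^2/2}/\mu_u.$$
Thus $\|x_u\|^2\le2\log(1/\mu_u)$, and
$$\operatorname{tr}\mathcal I(KP)\le\frac1{2S}\sum_u\mu_u\|x_u\|^2\le\frac{\log U}{S}.$$
By Cauchy–Schwarz, $\operatorname{tr}\mathcal I(KP)^{-1}\ge d^2S/\log U$. Proposition 7.1 completes the proof. ∎

## E Useful Results from the Literature

**F1 (Frame subsampling).** This consequence of the Kadison–Singer theorem is due to Nitzan, Olevskii and Ulanovskii (2016). We use the form in Nagel, Schäfer and Ullrich (2022). Let $x_1,\dots,x_n\in\mathbb R^q$ satisfy $\|x_i\|^2\le k_1q/n$ and $k_2I\preceq\sum_ix_ix_i^\top\preceq k_3I$, where $k_1,k_2,k_3>0$. Then there is a set $\mathcal J$ with $|\mathcal J|\le c_1q$ and
$$c_2\frac qnI\preceq\sum_{i\in\mathcal J}x_ix_i^\top\preceq c_3\frac qnI,$$
where $c_1,c_2,c_3>0$ depend only on $k_1,k_2,k_3$.

**F2 (Restricted invertibility; Spielman and Srivastava 2012).** Let $x_1,\dots,x_N\in\mathbb R^q$ satisfy $\sum_ix_ix_i^\top=I$, and let $1\le k<q$. Then some $k$ of these vectors have a Gram matrix whose eigenvalues are all at least $(\sqrt q-\sqrt k)^2/N$.

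**F3 (Matrix Bernstein inequality; Tropp 2012).** Let $X_j$ be independent, centered, symmetric $d\times d$ matrices with $\|X_j\|\le a$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge r\Big)\le2d\exp\Big(-\frac{r^2}{2v+2ar/3}\Big).$$

**F4 (Gaussian singular values).** For an $n\times q$ standard Gaussian matrix with $n\ge q$, we have $\mathbb E\sigma_q\ge\sqrt n-\sqrt q$ and $\Pr(\sigma_q\le\sqrt n-\sqrt q-r)\le e^{-r^2/2}$ (Davidson and Szarek 2001). For $1\le j\le n/2$, an $n\times n$ standard Gaussian matrix has at least $j$ singular values that are at most $Cj/\sqrt n$, with probability at least $1-Ce^{-cj^2}$ (Szarek 1991).

**F5 (Concentration for random frames; Meckes 2019).** Let $\Xi$ be a uniformly random orthonormal $m$-frame in $\mathbb R^n$, with $m<n$ and $n\ge3$. If $f$ is $\ell$-Lipschitz in Frobenius norm, then $\Pr(f(\Xi)\ge\mathbb Ef(\Xi)+r)\le\exp(-cnr^2/\ell^2)$.
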